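# The Critical Radius of Wasserstein Robust Fair Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a type-∞ Wasserstein ball must be before a robust equal opportunity constraint on linear classifiers holds for the population. For Gaussian groups in any dimension, we show that the radius $(2\sigma T/(\sqrt3\,I(\eta)\,n))^{1/3}$ asymptotically suffices and that its constant is optimal. Here $n$ is the size of the smaller group, $\sigma^2$ bounds the top covariance eigenvalue, $T$ bounds the sum of the others, $\eta$ is the tolerance, and $I$ is the Gaussian isoperimetric function. In particular, the customary root-$n$ radius can fail even though the total variance is bounded. When the features consist of a general low-dimensional signal and a high-dimensional nuisance, we compute the critical radius of each instance exactly. Finally, we determine the out-of-sample unfairness and error of the optimal solution of the nonconvex training problem, to second order, through a convex program in five variables.

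## 1. Introduction

A fairness constraint is imposed on a training sample, but it is meant for the people who are classified afterwards. A classifier can satisfy the equal opportunity criterion [10] on the sample and violate it on new data [6, 7, 20]. Wang, Nguyen and Hanasusanto [19] address this by imposing the constraint on every distribution in a type-∞ Wasserstein ball of radius $\rho$ around the sample. They train the resulting linear classifier with a mixed binary program. Their out-of-sample guarantee [19, Theorem B.3] takes $\rho$ of order $(\log n/n)^{1/d}$, so that the ball contains the true distribution. This radius hardly decays when the dimension $d$ is large, and for Gaussian features no finite ball contains the true distribution.

Containment is more than the application needs. It is enough that every classifier accepted by the robust constraint be fair for the population. We ask for the smallest radius with this property, and for the behavior of the trained classifier on either side of it.

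For losses with some regularity, radii of order $n^{-1/2}$ are known to give out-of-sample guarantees [2, 3, 8, 13]. These results do not give a dimension-free radius for threshold classifiers. Margin bounds [11, 12] do apply, but their error of order $1/(\rho\sqrt n)$ must be absorbed by a slack of order $\rho$, which leads to the radius $n^{-1/4}$. The closest statistical results are the uniform Dvoretzky–Kiefer–Wolfowitz inequalities of Bartl and Mendelson [4, 5], which control empirical probabilities of halfspaces up to logarithmic factors. The exponent $1/3$ is latent there: Proposition 1.9 of [4], applied to a cap of radius about $n^{-1/3}$ in dimension about $n^{2/3}$, gives deviations of order $n^{-1/3}$. Estimates of this kind do not locate a threshold, and they do not tell whether the trained classifier violates its constraint.

The mechanism behind our results is as follows. Many weak features of total variance $T$ let a classifier shift the training scores individually, with total squared displacement of order $T$, while barely changing its population behavior. About $n\rho$ samples lie in the margin of width $\rho$. Moving them across it costs about $n\rho^3$. The constraint can therefore be circumvented when $n\rho^3$ is small compared with $T$.

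Our upper bounds rest on Gordon's comparison inequality [9, 17]. The idea of treating a low-dimensional part of the features by VC theory and the rest by Gordon's inequality is taken from Zhou et al. [21], and our Lemma 3.3 is a form of their Moreau envelope bound for an indicator. Montanari and Zhou [15] use Gordon's inequality to confine projections of Gaussian data to a type-2 Wasserstein ball. The memorization of small groups through noise features is studied in [14, 16] for classifiers without fairness constraints.

**Contributions.**

- **A radius with the optimal constant:** We give an explicit radius that validates the robust constraint for all Gaussian groups, whatever their means, covariances and dimension. No smaller multiple of it does so (Theorem 3.1).
- **The critical radius of an instance:** In a signal-plus-nuisance model that need not be Gaussian, we find the limit of the critical radius and of the largest violation permitted at each radius (Theorem 4.3).
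- **Exact asymptotics of the trained classifier:** We determine the population unfairness and error of every optimal solution of the model of [19] up to $o(N^{-1/3})$, where $N$ is the sample size (Theorem 5.2). When the disadvantaged group is small, the trained classifier is unfair below an explicit radius and fair above it (Corollary 5.3).

Section 2 defines the critical radius. Section 3 treats Gaussian populations, Section 4 the signal-plus-nuisance model, and Section 5 the trained classifier. Two auxiliary proofs are placed in the appendix.

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $t_+=\max\{t,0\}$. With $\Phi$ the standard normal distribution function, $I=\Phi'\circ\Phi^{-1}$. This function is concave, symmetric about $1/2$, and zero at $0$ and $1$. Two laws on $\mathbb R$ are *$\varepsilon$-close* if their masses on every half-line $[t,\infty)$ differ by at most $\varepsilon$.

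## 2. Safe Radii for the Robust Fairness Constraint

We observe $N$ independent copies $(x_i,a_i,y_i)$ of $(X,A,Y)\in\mathbb R^d\times\{0,1\}\times\{-1,1\}$. They fall into three *cells*. Cells $0$ and $1$ contain the samples with $Y=1$ and with $A=0$ and $A=1$, respectively. Cell $2$ contains those with $Y=-1$. Cell $c$ has probability $p_c$, feature law $\mathbb P_c$, sample size $n_c$ and empirical feature law $\hat{\mathbb P}_c$.

A classifier $(w,b)$ accepts $x$ when its score $\ell(x)=w^\top x+b$ is nonnegative. Its population unfairness is
$$U(w,b)=|\mathbb P_0(\ell\ge0)-\mathbb P_1(\ell\ge0)|.$$

We use the ambiguity set of [19] with the Euclidean ground norm and with labels and attributes trusted. Each feature vector may then move by at most $\rho$, so each score may move by at most the *margin* $M=\rho\|w\|$. The worst-case unfairness and the worst-case misclassification probability are
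$$\hat U_\rho=\max_{(a,a')\in\{(0,1),(1,0)\}}\big\{\hat{\mathbb P}_a(\ell\ge-M)-\hat{\mathbb P}_{a'}(\ell\ge M)\big\},\qquad \hat R_\rho=\frac1N\sum_{i=1}^N\mathbb 1\{y_i\ell(x_i)\le M\}.$$
For a fixed tolerance $\eta\in(0,1)$, the training problem is
$$\min\big\{\hat R_\rho(w,b):\ \hat U_\rho(w,b)\le\eta\big\}.\tag{1}$$
It has an optimal solution, since constant classifiers are feasible and the objective takes finitely many values.

**Definition 2.1** (Critical radius). A radius is *safe* for the sample if every classifier feasible in (1) satisfies $U(w,b)\le\eta$. The *critical radius* $\rho^\star$ is the infimum of the safe radii.

The feasible set shrinks as $\rho$ grows, so every radius above $\rho^\star$ is safe.

**Remark 2.2** (The $\varepsilon$-DRFC model). The model solved in [19] shifts some thresholds by a fixed positive amount, which can only increase $\hat R_\rho$ and $\hat U_\rho$. On a finite sample the shift has no effect once $(w,b)$ is multiplied by a large enough constant. Hence that model admits the same decision rules as (1), and its optimal solutions are optimal in (1). All our results apply to it.

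## 3. A Safe Radius for Gaussian Populations

In this section we condition on the cell sizes and put $n=\min\{n_0,n_1\}$.

**Theorem 3.1** (Optimal radius). Consider a sequence of problems in which $\mathbb P_0$ and $\mathbb P_1$ are nondegenerate Gaussian laws with arbitrary means, and with covariances satisfying
$$\|\Sigma_a\|\le\sigma^2,\qquad \operatorname{tr}\Sigma_a-\|\Sigma_a\|\le T\qquad(a=0,1).$$
The laws, $d$, $\sigma$ and $T$ may vary, provided that $T/\sigma^2$ stays bounded away from zero and $T/(\sigma^2n)\to0$. Set
$$\rho_n=\left(\frac{2\,\sigma T}{\sqrt3\,I(\eta)\,n}\right)^{1/3}.$$

(i) For every $\gamma>0$, the radius $(1+\gamma)\rho_n$ is safe with probability tending to one.

(ii) For all fixed $\sigma,T>0$ and $\gamma\in(0,1)$, there is such a sequence for which $(1-\gamma)\rho_n$ is unsafe with probability tending to one.

For example, $\eta=0.1$ gives $\rho_n\approx1.87\,(\sigma T/n)^{1/3}$. Because safety is monotone in the radius, $\sigma$ and $T$ may be replaced by ratio-consistent estimates.

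The rest of this section proves (i). Part (ii) is deduced at the end of Section 4. We need two lemmas. The first says that the training scores are a small Euclidean perturbation of scores with the correct distribution.

**Lemma 3.2** (Score decomposition). Consider at most three cells, each with at least $n$ samples. Suppose that $X=Z+\xi$ in cell $c$, where $Z$ lies in an affine subspace of dimension at most $k$ and $\xi\sim\mathcal N(0,S_c)$ is independent of $Z$. Let $\zeta_c\sim\mathcal N(0,S_c)$ be independent. Let $Q$ be a continuous function such that, with probability at least $1-\pi$,
$$\sum_c(\zeta_c^\top w)^2\le Q(w)\qquad\forall w\in\mathbb R^d.$$
For $t\ge1$, put $\varepsilon=C\sqrt{(k+t)/n}$, where $C$ is an absolute constant. Then the following holds with probability at least $1-8(\pi+3e^{-t})$. For every $w$ there is a vector $e$ with $\|e\|^2\le Q(w)$ such that, in each cell, the empirical law of $w^\top x_i-e_i$ is $\varepsilon$-close to the law of $w^\top X$.

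*Proof.* See Appendix A.1. ∎

The second lemma bounds the displacement needed to distort an acceptance rate.

**Lemma 3.3** (Cost of crossing a level). Let $s_i=s_i'+e_i$ for $i\le n$, where the empirical law of the $s_i'$ is $\varepsilon$-close to a law $\mu$. Let $q$ be the fraction of indices with $s_i\ge u$. Then for every $x\ge0$,
$$\frac1n\sum_i(e_i)_+^2\ge\int_0^x2s\,\big(q-\mu[u-s,\infty)-\varepsilon\big)\,ds,\qquad \frac1n\sum_i(-e_i)_+^2\ge\int_0^x2s\,\big(\mu[u+s,\infty)-q-\varepsilon\big)\,ds.$$

*Proof.* If $s_i\ge u$, then $s_i'\ge u-s$ or $e_i>s$. So the fraction of indices with $e_i>s$ is at least $q-\mu[u-s,\infty)-\varepsilon$. Multiplying by $2s$ and integrating gives the first bound. For the second, note that $s_i'\ge u+s$ implies $s_i\ge u$ or $e_i<-s$. ∎

*Proof of Theorem 3.1(i).* Rescale so that $\sigma=1$, and put $\delta=(T/n)^{1/3}\to0$ and $\rho=(1+\gamma)\rho_n$.

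*Step 1: the available displacement.* The $(j+1)$-st eigenvalue of $\Sigma_a$ is at most $T/j$. Take
$$k=\lceil T\delta^{-1/2}\rceil,\qquad k'=\lceil T\delta^{-1/4}\rceil.$$
In cell $a$, let $Z$ be the mean plus the top $k$ principal components, and let $\xi$ be the remainder. Then $\operatorname{tr}S_a\le T$ and $\|S_a\|\le T/k$.

Let $\Pi$ project onto the span of the top $k'$ eigenvectors of both covariance matrices. We have
$$\mathbb E\|\zeta_a\|^2\le T,\quad \operatorname{Var}\|\zeta_a\|^2\le\frac{2T^2}k,\quad \mathbb E(\zeta_0^\top\zeta_1)^2\le\frac{T^2}k,\quad \mathbb E\|\Pi\zeta_a\|^2\le\frac{2k'T}k=o(T).$$
Thus, with probability tending to one, the matrix $(\zeta_0,\zeta_1)$ has squared norm at most $(1+o(1))T$, and its projection by $\Pi$ has squared norm $o(T)$. Lemma 3.2 therefore applies with
$$\pi\to0,\qquad t=k,\qquad \varepsilon=O(\delta^{5/4}),\qquad Q(w)=T\big((1+o(1))\|w\|^2-\|\Pi w\|^2\big).$$
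We work on its event.

*Step 2: the required displacement.* Suppose that a feasible classifier is unfair. We may assume that $\|w\|=1$ and, exchanging the groups if necessary, that $\Delta(0)>\eta$, where
$$\Delta(t)=\mathbb P_0(\ell\ge-t)-\mathbb P_1(\ell\ge t).$$
Apply the first bound of Lemma 3.3 to cell $1$ with $u=x=\rho$, and the second to cell $0$ with $u=-\rho$ and $x=\rho$. Adding them and using feasibility gives
$$\frac{\|e\|^2}n\ge\int_0^\rho2s\,\big(\Delta(\rho-s)-\eta-2\varepsilon\big)\,ds.\tag{2}$$

Put $z=\|\Pi w\|$. In both cells the score has standard deviation at most $\bar s=(z^2+\delta^{1/4})^{1/2}$. Write $\Delta(t)=q_0-q_1$ for the two probabilities in its definition. Since $I$ is symmetric and subadditive,
$$\Delta'(t)\ge\frac{I(q_0)+I(q_1)}{\bar s}\ge\frac{I(1-q_0+q_1)}{\bar s}=\frac{I(\Delta(t))}{\bar s}.$$
Hence $\Delta(t)\ge\Phi(\Phi^{-1}(\eta)+t/\bar s)$ for $t\ge0$. Now $\rho/\bar s\to0$, $\bar s\le2$ and $\varepsilon=o(\rho)$. So the right side of (2) is at least $(1-o(1))I(\eta)\rho^3/(3\bar s)$, uniformly in the classifier.

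*Step 3: comparison.* Combining the two steps gives
$$\rho^3\le\frac{3T}{I(\eta)n}\big(z(1-z^2)+o(1)\big).$$
The maximum of $z(1-z^2)$ on $[0,1]$ is $2/(3\sqrt3)$. Therefore $\rho^3\le(1+o(1))\rho_n^3$, which is false for large $n$. ∎

## 4. The Critical Radius in a Signal-plus-Nuisance Model

We now fix a low-dimensional classification problem and append many uninformative features.

**Assumption 4.1** (Nuisance). We have $X=(Z,\xi)\in\mathbb R^k\times\mathbb R^{d-k}$. The law of $(Z,A,Y)$ does not depend on $N$, and all $p_c$ are positive. The vector $\xi$ is centered and independent of $(Z,A,Y)$, and its covariance $S$ satisfies $N^{2/3}\|S\|\to0$. For a constant $T>0$, one of the following holds:

(a) $\xi$ is Gaussian and $\operatorname{tr}S\to T$;

(b) the Gram matrix $K=(\xi_i^\top\xi_j)_{i,j\le N}$ satisfies $\|K-T\,\mathrm{Id}\|\to0$ in probability.

For isotropic $\xi$, case (a) needs only $d\gg N^{2/3}$. Case (b) includes $\xi$ uniform on a suitably scaled cube when $d\gg N$.

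For $h=(\theta,b)$ with $\theta$ a unit vector in $\mathbb R^k$, define
$$F_c(h)=\mathbb P_c(\theta^\top Z+b\ge0),\qquad f_c=\partial_bF_c,\qquad G=F_0-F_1,\qquad R=p_0(1-F_0)+p_1(1-F_1)+p_2F_2.$$
Thus $f_c$ is the density of cell $c$ at the decision boundary, $G$ is the signed unfairness, and $R$ is the error.

**Assumption 4.2** (Signal). Each $F_c$ is continuously differentiable, and each $f_c$ is positive and bounded. The set $\mathcal H=\{h:G(h)=\eta\}$ is nonempty, and $\nabla G\ne0$ on $\mathcal H$.

The set $\mathcal H$ is compact, because $G\to0$ uniformly in $\theta$ as $|b|\to\infty$.

**Theorem 4.3** (Critical radius). Under Assumptions 4.1 and 4.2, fix $r>0$ and take $\rho=rN^{-1/3}$. The supremum of $U$ over the classifiers feasible in (1) equals $\eta+N^{-1/3}(\bar V(r)+o_P(1))$, where
$$\bar V(r)=\max_{h\in\mathcal H,\ \tau\ge0}\left\{(3T\tau^2)^{1/3}\Big(\frac{f_0(h)}{\sqrt{p_0}}+\frac{f_1(h)}{\sqrt{p_1}}\Big)^{2/3}-r\sqrt{1+\tau^2}\,\big(f_0(h)+f_1(h)\big)\right\}.$$
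Consequently, $N^{1/3}\rho^\star$ converges in probability to
$$r^\star=\Big(\frac{2T}{\sqrt3}\Big)^{1/3}\max_{h\in\mathcal H}\frac{\big(f_0(h)/\sqrt{p_0}+f_1(h)/\sqrt{p_1}\big)^{2/3}}{f_0(h)+f_1(h)}.$$

In particular, every radius of order $N^{-1/2}$ is unsafe with probability tending to one.

The proof uses three lemmas, which also serve in Section 5. From now on $\delta=N^{-1/3}$, $\rho=r\delta$ and $w=(\theta,v)\in\mathbb R^k\times\mathbb R^{d-k}$. The nuisance score $v^\top\xi$ has standard deviation $o(M)$. If $\|\theta\|=1$, the boundedness of $f_c$ therefore gives
$$\mathbb P_c(\ell\ge t)=F_c(\theta,b-t)+o(M)\quad\text{uniformly in }t.\tag{3}$$

Let $\mu_c$ be the law in cell $c$ of $\ell(X)$ in case (a), and of $\theta^\top Z+b$ in case (b). It also satisfies (3). There are events $\mathcal E_N$, of probability tending to one, on which $n_c/N=p_c+o(\delta)$ and the following holds, with deterministic error terms:

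> **(D)** For every classifier there is a vector $e$ with $\|e\|^2\le(T+o(1))\|v\|^2$ such that, in each cell $c$, the empirical law of $\ell(x_i)-e_i$ is $o(\delta)$-close to $\mu_c$.

In case (a), this is Lemma 3.2 with $t=\log N$. Indeed, $\operatorname{tr}S^2\to0$, so the Gram matrix of $\zeta_0,\zeta_1,\zeta_2$ tends to $T\,\mathrm{Id}$ in probability. In case (b), take $e_i=v^\top\xi_i$ and apply the VC inequality recalled in Appendix A.1 to $Z$.

The next two lemmas are deterministic. They concern any sequence of samples in $\mathcal E_N$ and any sequence of classifiers with $w\ne0$.

**Lemma 4.4** (Coarse bounds).

(i) Suppose that $\|\theta\|=o(M)$. If $b\le M/4$, then $\hat{\mathbb P}_c(\ell\ge M)\to0$. If $b\ge-M/4$, then $\hat{\mathbb P}_c(\ell\ge-M)\to1$.

(ii) If $\|\theta\|=1$, then
$$\hat{\mathbb P}_c(\ell\ge M)\le F_c(\theta,b-\tfrac M2)+O(\delta)+o(M),\qquad \hat{\mathbb P}_c(\ell\ge-M)\ge F_c(\theta,b+\tfrac M2)-O(\delta)-o(M).$$

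*Proof.* By (D), $\|e\|^2/(n_cM^2)=O(\delta)$. Lemma 3.3 with $u=\pm M$ and $x=M/2$ gives
$$\hat{\mathbb P}_c(\ell\ge M)\le\mu_c[M/2,\infty)+O(\delta),\qquad \hat{\mathbb P}_c(\ell\ge-M)\ge\mu_c[-M/2,\infty)-O(\delta).$$
In (i), the law $\mu_c$ concentrates within $o(M)$ of $b$. In (ii), apply (3). ∎

The fine behavior is described by five numbers $(\alpha_0,\alpha_1,\alpha_2,\beta,m)$. In units of $\delta$, the margin is $m$, and $\alpha_c$ is the width of the band of cell $c$ that is moved to the correctly classified side of the margin. Similarly, $\beta$ is the width of the band of cell $0$ that is moved to the rejected side. These numbers will obey
$$p_0f_0\,\beta_+^3+\sum_{c=0}^2p_cf_c\,(\alpha_c)_+^3\le3T\Big(\frac{m^2}{r^2}-1\Big),\qquad \alpha_0+\beta\le2m,\qquad m\ge r.\tag{4}$$
We associate with them the quantities
$$V=f_0(\beta-m)+f_1(\alpha_1-m),\qquad B=\sum_{c=0}^2p_cf_c(\alpha_c-m).\tag{5}$$

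**Lemma 4.5** (Fine bounds). Suppose that $\|\theta\|=1$, that $\|v\|$ is bounded, and that $h=(\theta,b)\to\bar h$. Evaluate the $f_c$ at $\bar h$ and put $m=M/\delta$. There are numbers $\alpha_c$ and $\beta$, bounded above, that satisfy (4) up to $o(1)$ and for which
$$\hat U_\rho\ge G(h)-\delta V,\qquad \hat R_\rho\ge R(h)-\delta B-o(\delta).$$

*Proof.* Define the numbers by
$$\hat{\mathbb P}_a(\ell\ge M)=F_a(h)+\delta f_a(\alpha_a-m)\qquad(a=0,1),$$
$$\hat{\mathbb P}_0(\ell\ge-M)=F_0(h)-\delta f_0(\beta-m),\qquad \hat{\mathbb P}_2(\ell\ge-M)=F_2(h)-\delta f_2(\alpha_2-m).$$
The bounds on $\hat U_\rho$ and $\hat R_\rho$ follow at once. The inequality $\alpha_0+\beta\le2m$ restates $\hat{\mathbb P}_0(\ell\ge M)\le\hat{\mathbb P}_0(\ell\ge-M)$.

By (3), uniformly for bounded $s$ and for $a=0,1$,
$$\hat{\mathbb P}_a(\ell\ge M)-\mu_a[M-s\delta,\infty)=\delta f_a(\alpha_a-s)+o(\delta).$$
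Fix $C>0$ and let $x=\min\{(\alpha_a)_+,C\}$. Since $N\delta^3=1$, Lemma 3.3 gives
$$\sum_{i\in\text{cell }a}(e_i)_+^2\ge(p_a+o(1))f_a\int_0^x2s(\alpha_a-s)\,ds-o(1)\ge\frac{p_af_ax^3}3-o(1).$$
The negative parts of $e$ in cells $0$ and $2$ give the same bound for $\beta$ and $\alpha_2$. The four sums add up to at most
$$\|e\|^2\le T\|v\|^2+o(1)=T(m^2/r^2-1)+o(1),$$
which is bounded. So for a large enough $C$ the truncation is eventually inactive, and (4) follows. ∎

The last lemma shows that these bounds are attained.

**Lemma 4.6** (Attainment). Let $\bar h\in\mathcal H$ and $\gamma>0$. Let $(\alpha,\beta,m)$ satisfy (4) strictly, with the $f_c$ evaluated at $\bar h$. Choose a deterministic sequence $h=(\theta,b)=\bar h+O(\delta)$ with $G(h)=\eta+\delta(V-\gamma)$, which is possible since $\nabla G(\bar h)\ne0$. With probability tending to one, there is a bounded $v$ such that $((\theta,v),b)$ is feasible in (1) and
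$$U=G(h)+o(\delta),\qquad \hat R_\rho\le R(h)-\delta B+o_P(\delta).$$

*Proof.* Put $z_i=(\theta^\top Z_i+b)/\delta$ and fix a small $\gamma'>0$. We select some samples and give them new scores.

- In cell $a\in\{0,1\}$, samples with $m-\alpha_a\le z_i\le m$ are sent to $(m+\gamma')\delta$.
- In cell $0$, samples with $-m\le z_i\le\beta-m$ are sent to $-(m+\gamma')\delta$.
- In cell $2$, samples with $-m\le z_i\le\alpha_2-m$ are sent to $-(m+\gamma')\delta$.

The two ranges in cell $0$ are disjoint because $\alpha_0+\beta<2m$. The selected set $\mathcal S$ is independent of the nuisance vectors and has $O_P(N^{2/3})$ elements. Let $e\in\mathbb R^{\mathcal S}$ list the required displacements. The variance of $\|e\|^2$ is $O(N\delta^5)=o(1)$. Its mean tends to one third of the left side of the first inequality in (4), plus $O(\gamma')$.

The Gram matrix $K_{\mathcal S}$ of the selected nuisance vectors satisfies $\|K_{\mathcal S}-T\,\mathrm{Id}\|\to0$ in probability. In case (b) this is assumed. In case (a), Bernstein's inequality for weighted sums of $\chi^2$ variables and a $1/4$-net of the unit sphere [18, Chapters 2 and 4] give
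$$\|K_{\mathcal S}-(\operatorname{tr}S)\mathrm{Id}\|=O_P\Big(\sqrt{N^{2/3}\operatorname{tr}S^2}+N^{2/3}\|S\|\Big)=o_P(1).$$

Let $v$ be the shortest vector with $v^\top\xi_i=e_i$ for all $i\in\mathcal S$. Then
$$\|v\|^2=e^\top K_{\mathcal S}^{-1}e=\|e\|^2/T+o_P(1).$$
For small $\gamma'$, with probability tending to one, this is below $m^2/r^2-1$. Hence $M\le m\delta$.

Now condition on the signals, the cells and the selected nuisance vectors. For $i\notin\mathcal S$, the variable $v^\top\xi_i$ is centered with standard deviation at most a deterministic $\omega=o(\delta)$. It carries the score across the level $\pm m\delta$ with probability at most
$$\min\big\{1,\ \omega^2/(\delta z_i\mp m\delta)^2\big\}.$$
Since the $f_c$ are bounded, this has mean $O(\omega)$. So only $o_P(N\delta)$ unselected samples cross either level.

Apart from these, every sample of cell $a\in\{0,1\}$ with $z_i>m-\alpha_a$ ends above $m\delta$. Every sample of cell $0$ with $z_i<\beta-m$, and of cell $2$ with $z_i<\alpha_2-m$, ends below $-m\delta$. The frequencies of these deterministic ranges are within $O_P(N^{-1/2})$ of their probabilities. This gives the bound on $\hat R_\rho$, and also
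$$\hat{\mathbb P}_0(\ell\ge-M)-\hat{\mathbb P}_1(\ell\ge M)\le G(h)-\delta V+o_P(\delta)=\eta-\gamma\delta+o_P(\delta).$$
The other term in $\hat U_\rho$ tends to $-\eta$, so the classifier is feasible with probability tending to one. The formula for $U$ follows from (3). ∎

*Proof of Theorem 4.3.* Put $\tau^2=m^2/r^2-1$. By Hölder's inequality, the maximum of $V$ subject to (4), for fixed $h$ and $m$, is the expression in braces in the definition of $\bar V(r)$. It is attained with $\beta$ and $\alpha_1$ proportional to $p_0^{-1/2}$ and $p_1^{-1/2}$, with $\alpha_2=0$, and with $\alpha_0$ sufficiently negative. Increasing $m$ slightly makes (4) strict, so Lemma 4.6 proves the lower bound on the supremum.

For the upper bound, take samples in $\mathcal E_N$ and feasible classifiers with $U\ge\eta-O(\delta)$. We pass to subsequences freely. We may assume that group $0$ has the higher acceptance rate. Indeed, $G(-h)=-G(h)$ and $f_c(-h)=f_c(h)$, so exchanging the groups leaves $\bar V$ unchanged.

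Suppose first that $\|\theta\|=o(M)$. Then $(\ell(X)-b)/M\to0$ in probability in each cell, and $U$ can stay away from zero only if $b=o(M)$. Lemma 4.4(i) then gives $\hat U_\rho\to1$, contradicting feasibility.

We may therefore normalize $\|\theta\|=1$, with $M=O(1)$. By (3), $G(h)\ge\eta-O(\delta)-o(M)$, so $h$ stays in a compact set. The densities are bounded below on compact sets. Thus Lemma 4.4(ii) gives, for some $c_0>0$,
$$\eta\ge\hat U_\rho\ge G(h)+c_0M-O(\delta).$$
It follows that $M=O(\delta)$, so that $\|v\|$ is bounded, and that $h\to\bar h\in\mathcal H$. Lemma 4.5 now yields
$$U=G(h)+o(\delta)\le\eta+\delta V+o(\delta)\le\eta+\delta\bar V(r)+o(\delta).$$

Finally, $(3\tau^2)^{1/3}/\sqrt{1+\tau^2}$ has maximum $(2/\sqrt3)^{1/3}$, attained at $\tau^2=2$. So $\bar V(r)$ is positive for $r<r^\star$ and negative for $r>r^\star$. ∎

*Proof of Theorem 3.1(ii).* Take $k=1$, $p_1<p_0$ and $\xi\sim\mathcal N(0,(T/N)\mathrm{Id}_N)$. Let $Z\sim\mathcal N(\nu,\sigma^2)$ in cell $0$ and $Z\sim\mathcal N(0,\sigma^2)$ in the other cells. Assumption 4.2 holds for large $\nu$.

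As $\nu\to\infty$, the set $\mathcal H$ contains a threshold tending to $\sigma\Phi^{-1}(\eta)$. At this threshold $f_0\to0$ and $f_1\to I(\eta)/\sigma$. Hence
$$\liminf_{\nu\to\infty}(r^\star)^3\ge\frac{2\sigma T}{\sqrt3\,I(\eta)\,p_1}.$$
Since $n/N\to p_1$, Theorem 4.3 proves the claim for a sufficiently large fixed $\nu$. ∎

## 5. The Unfairness of the Trained Classifier

Below the critical radius some feasible classifiers are unfair, but the optimizer need not choose one of them. It can use the nuisance features to improve the objective as well as to relax the constraint. We determine the outcome when the fairness constraint binds in the population.

**Assumption 5.1** (Binding constraint). The problem $R^\star=\min\{R(h):|G(h)|\le\eta\}$ has a unique solution $h^\star$. Moreover, $G(h^\star)=\eta$, $\nabla R(h^\star)\ne0$, and $R^\star<\min\{p_0+p_1,p_2\}$.

The last condition says that $h^\star$ is better than the constant classifiers. By the Lagrange condition, $\nabla R(h^\star)=-\lambda\nabla G(h^\star)$ for some $\lambda>0$. Evaluate the $f_c$ at $h^\star$ and, with $V$ and $B$ from (5), consider
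$$J(r)=\max\big\{\lambda V+B:\ (\alpha_0,\alpha_1,\alpha_2,\beta,m)\text{ satisfies (4)}\big\}.\tag{6}$$
This is a convex program with a unique solution (Appendix A.2). Let $V(r)$ be the value of $V$ at that solution.

**Theorem 5.2** (Trained classifier). Under Assumptions 4.1, 4.2 and 5.1, fix $r>0$ and take $\rho=rN^{-1/3}$. Uniformly over the optimal solutions $(w,b)$ of (1),
$$U(w,b)=\eta+N^{-1/3}\big(V(r)+o_P(1)\big),$$
$$\mathbb P\big(Y\ell(X)\le0\big)=R^\star-N^{-1/3}\big(\lambda V(r)+o_P(1)\big),$$
$$\hat R_\rho(w,b)=R^\star-N^{-1/3}\big(J(r)+o_P(1)\big).$$

*Proof.* Any $h$ near $h^\star$ is within $O(|G(h)-\eta|)$ of a point $h'\in\mathcal H$, and $R(h')\ge R^\star$. The Lagrange condition and the continuity of the gradients give
$$R(h)\ge R^\star-\lambda(G(h)-\eta)-o(|G(h)-\eta|)\qquad\text{as }h\to h^\star.\tag{7}$$

*Step 1: an upper bound on the optimal value.* Take the solution of (6), increase $m$ by $\gamma$, and apply Lemma 4.6 at $h^\star$. The sequence $h$ used there satisfies $R(h)=R^\star-\lambda(G(h)-\eta)+o(\delta)$. So the optimal value of (1) is at most $R^\star-\delta(J(r)-O(\gamma))$ with probability tending to one. Letting $\gamma\to0$ slowly and shrinking $\mathcal E_N$, we may assume that on $\mathcal E_N$ every optimal solution satisfies
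$$\hat R_\rho\le R^\star-\delta J(r)+o(\delta).\tag{8}$$

*Step 2: localization.* Take samples in $\mathcal E_N$ and optimal solutions. If $w=0$ or $\|\theta\|=o(M)$ along a subsequence, then $\hat R_\rho\ge\min\{p_0+p_1,p_2\}-o(1)$, in the latter case by Lemma 4.4(i). This contradicts (8). So we may normalize $\|\theta\|=1$, with $M=O(1)$.

Lemma 4.4(ii) gives $|G(h)|\le\eta+o(1)$ and $R(h)\le R^\star+o(1)$. By Assumption 5.1, $h\to h^\star$. The same lemma now gives, for some $c_0>0$,
$$G(h)\le\eta+O(\delta),\qquad \hat R_\rho\ge R(h)+c_0M-O(\delta).$$
By (7), $R(h)\ge R^\star+\tfrac\lambda2(\eta-G(h))_+-O(\delta)$. Comparing with (8), we obtain $M=O(\delta)$ and $G(h)=\eta+O(\delta)$.

*Step 3: identification of the limit.* Take $(\alpha,\beta,m)$ from Lemma 4.5, and define
$$s_1=\frac{R(h)-R^\star+\lambda(G(h)-\eta)}\delta,\qquad s_2=V-\frac{G(h)-\eta}\delta.$$
We have $s_1\ge-o(1)$ by (7), and $s_2\ge0$ by feasibility. Lemma 4.5 and (8) yield
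$$-J(r)+o(1)\ge\frac{\hat R_\rho-R^\star}\delta\ge s_1+\lambda s_2-(\lambda V+B)-o(1).\tag{9}$$

The variables $\alpha_c$ and $\beta$ are bounded above and have positive coefficients in $\lambda V+B$. By (9), they are also bounded below. Every limit point of $(\alpha,\beta,m)$ is feasible in (6), and by (9) its objective value is at least $J(r)$. So $(\alpha,\beta,m)$ converges to the unique solution of (6), and $s_1,s_2\to0$. Together with (3) and (9), this proves the three expansions. ∎

When the disadvantaged group is small, (6) can be solved explicitly. Put
$$u_0=\sqrt{\lambda/p_0},\qquad u_1=\sqrt{1+\lambda/p_1},\qquad t_0=\frac{f_0+f_1}{f_0u_0+f_1u_1},$$
$$L=\sum_cp_cf_c+\lambda(f_0+f_1),\qquad W=p_0f_0(1+u_0^3)+p_1f_1u_1^3+p_2f_2.$$

**Corollary 5.3** (Threshold for the trained classifier). In the setting of Theorem 5.2, suppose that $3L(1+u_0)\le4W$ and $2Wt_0<3L$. Define
$$r_{\rm tr}=\left(\frac{2T}{Lt_0^2}\sqrt{1-\frac{2Wt_0}{3L}}\right)^{1/3}.$$
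With probability tending to one, every optimal solution of (1) has $U>\eta$ if $r<r_{\rm tr}$, and $U<\eta$ if $r>r_{\rm tr}$.

*Proof.* Drop the constraint $\alpha_0+\beta\le2m$ from (6). For fixed $m$, Hölder's inequality gives
$$\alpha_0=\alpha_2=mt,\qquad \beta=u_0mt,\qquad \alpha_1=u_1mt,$$
where $W(mt)^3=3T(m^2/r^2-1)$. The objective becomes $Wmt-Lm$. Its maximum over $m\ge r$ is interior, and stationarity reads $m=2T/(Lr^2t^2)$. Substituting this into the constraint gives
$$r^6=\frac{4T^2}{L^2t^4}\Big(1-\frac{2Wt}{3L}\Big).$$
So $t$ decreases from $3L/(2W)$ to $0$ as $r$ increases. By the first hypothesis $t(1+u_0)\le2$, and the dropped constraint holds. Finally,
$$V(r)=m(f_0+f_1)(t/t_0-1),$$
which changes sign at $r=r_{\rm tr}$. ∎

**Remark 5.4** (Small disadvantaged groups). Let $p_1\to0$ while $p_0$, $p_2$, $\lambda$ and the $f_c$ tend to positive limits. Then $W\to\infty$ and $Wt_0\to\lambda(f_0+f_1)$, which is less than the limit of $L$. Both hypotheses of Corollary 5.3 therefore hold eventually. The threshold $r_{\rm tr}N^{-1/3}$ is then of order $(T/n_1)^{1/3}$, so it is set by the number of positive samples in the disadvantaged group.

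For an example, take $k=1$, $\eta<1/2$ and $p_2=1/2$. Let $Z$ be Gaussian with unit variance and means $2$, $0$ and $-1$ in cells $0$, $1$ and $2$. The error of the rule $Z\ge z$ is unimodal in $z$, and as $p_1\to0$ it becomes symmetric about its minimizer $z=1/2$. The fairness constraint excludes an interval that is centered at $1$ and contains $1/2$. For small $p_1$, its left endpoint is the unique solution $h^\star$, and Assumption 5.1 holds with $\lambda$ tending to a positive limit.

## 6. Concluding Remarks

The radius needed to validate a robust fairness constraint is governed by the total variance of the features and not by their number. In high dimension it is of cube-root order. We obtained its optimal constant for Gaussian populations, its exact value in a signal-plus-nuisance model, and the resulting unfairness of the trained classifier.

Our results are asymptotic, and they concern the Euclidean ground norm with trusted labels and attributes. The bound for arbitrary covariances uses Gaussianity, and the instance-wise limits use a nuisance that is independent of the signal. We have not treated the hinge-loss model of [19]. It also remains open to find the instance-wise constant when the nuisance has effective dimension comparable to $N^{2/3}$.

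## Appendix A. Auxiliary Results and Proofs

### A.1. Proof of Lemma 3.2

We use two standard results.

*The VC inequality* [18, Section 8.3, with the bounded differences inequality]. Consider $n$ independent samples from any law on $\mathbb R^{k+1}$. With probability at least $1-e^{-t}$, the empirical and true probabilities of all halfspaces differ by at most $C\sqrt{(k+t)/n}$.

*Gordon's inequality* [9, 17]. Let $\mathsf X_{j,u}$ and $\mathsf Y_{j,u}$ be continuous centered Gaussian processes on a product of compact metric spaces. Suppose that $\mathbb E\mathsf X_{j,u}\mathsf X_{j',u'}\ge\mathbb E\mathsf Y_{j,u}\mathsf Y_{j',u'}$ for all indices, with equality when $j=j'$. Then for every continuous $\psi$,
$$\mathbb P\big(\min_j\max_u(\mathsf X+\psi)\le0\big)\le\mathbb P\big(\min_j\max_u(\mathsf Y+\psi)\le0\big).$$

*Step 1: a comparison for several matrices* (compare [1]). Let $\Xi_c$ be the matrix whose rows are the $\xi_i$ of cell $c$. Let $g_c\in\mathbb R^{n_c}$ and $z_c\in\mathbb R$ be standard Gaussian, with all variables independent. We claim that for every open set $\mathcal B$ of pairs $(w,s)$, where $s=(s_c)_c$ and $s_c\in\mathbb R^{n_c}$,
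$$\mathbb P\big(\exists w:(w,(\Xi_cw)_c)\in\mathcal B\big)\le8\,\mathbb P\Big(\exists(w,s)\in\mathcal B:\ \big\|s_c-\|S_c^{1/2}w\|\,g_c\big\|\le\zeta_c^\top w\ \ \forall c\Big).\tag{10}$$

An open set is an increasing union of compact sets, so it suffices to prove (10) for compact $\mathcal B$. Index by $j=(w,s)\in\mathcal B$ and by $u=(u_c)_c$ with $\|u_c\|\le1$. Put $\psi=-\sum_cu_c^\top s_c$ and
$$\mathsf X=\sum_c\big(u_c^\top\Xi_cw+z_c\|u_c\|\,\|S_c^{1/2}w\|\big),\qquad \mathsf Y=\sum_c\big(\|S_c^{1/2}w\|\,u_c^\top g_c-\|u_c\|\,\zeta_c^\top w\big).$$
The difference of their covariances is
$$\sum_c\big(\|u_c\|\|u_c'\|-u_c^\top u_c'\big)\big(\|S_c^{1/2}w\|\|S_c^{1/2}w'\|-w^\top S_cw'\big).$$
This is nonnegative, and it vanishes when $w=w'$.

Suppose that the event on the left of (10) occurs and that all $z_c\le0$. The latter is an independent event of probability at least $1/8$. Then $\min_j\max_u(\mathsf X+\psi)\le0$. On the other hand,
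$$\max_u(\mathsf Y+\psi)=\sum_c\Big(\big\|s_c-\|S_c^{1/2}w\|\,g_c\big\|-\zeta_c^\top w\Big)_+.$$
Gordon's inequality now gives (10).

*Step 2: conclusion.* Let $\mathcal G$ be the set of pairs $(w,s)$ for which the conclusion of the lemma holds with $s_i$ in place of $w^\top x_i$. This set is closed, because $Q$ is continuous and $\varepsilon$-closeness is preserved under weak limits. Condition on the $Z_i$, apply (10) to the open set
$$\mathcal B=\big\{(w,s):\ (w,(w^\top Z_i+s_i)_i)\notin\mathcal G\big\},$$
and average over the $Z_i$. The left side is then the probability that the lemma fails.

In cell $c$, the variable $w^\top Z_i+\|S_c^{1/2}w\|\,g_{c,i}$ has the same law as $w^\top X$. Apply the VC inequality to the pairs $(Z_i,g_{c,i})$. Outside an event of probability $3e^{-t}$, the empirical law of these variables is $\varepsilon$-close to that of $w^\top X$, for all $w$ and $c$.

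Suppose also that $\sum_c(\zeta_c^\top w)^2\le Q(w)$ for all $w$. For any pair $(w,s)$ satisfying the inequalities on the right of (10), the vectors $e_c=s_c-\|S_c^{1/2}w\|\,g_c$ then show that $(w,s)\notin\mathcal B$. So the probability on the right of (10) is at most $\pi+3e^{-t}$. ∎

### A.2. Convexity and uniqueness in (6)

The first constraint in (4) can be written as
$$\frac1{m^2}+\frac1{3T}\Big(p_0f_0\frac{\beta_+^3}{m^2}+\sum_cp_cf_c\frac{(\alpha_c)_+^3}{m^2}\Big)\le\frac1{r^2}.\tag{11}$$
Each term is convex for $m>0$, since $x_+^3/m^2$ is the perspective of $x_+^3$. The objective is linear, so the program is convex.

On the feasible set, $\alpha_c$ and $\beta$ are at most a constant times $m^{2/3}$. They have positive coefficients in the objective, while $m$ has a negative one. Hence the superlevel sets are compact, and a solution exists.

Constraint (11) is tight at every solution, since otherwise $\alpha_1$ could be increased. Given two solutions, every term of (11) is therefore affine on the segment between them. The term $1/m^2$ forces them to have the same $m$. Each remaining variable then either agrees in the two solutions or is nonpositive in both.

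At a solution $\alpha_1,\alpha_2\ge0$, because negative values can be raised at no cost. So these two variables agree. If the values of $\alpha_0$ differed, one of them would be negative. At that solution $\alpha_0+\beta=2m$, so $\beta>0$ and the values of $\beta$ would agree. Equality of the objective values would then force the values of $\alpha_0$ to agree, a contradiction. The same argument applies to $\beta$. ∎
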